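# Time–Space Tradeoffs for Approximately Solving Influence Diagrams

Claude

*Autonomous unpublished manuscript*

## Abstract

Mauá, de Campos and Zaffalon gave a fully polynomial-time approximation scheme for limited memory influence diagrams with nonnegative rewards, bounded treewidth and bounded variable cardinality. Its memory bound grows polynomially with $1/\epsilon$. We show that, for any fixed bounds of at least two on treewidth and cardinality, the memory can be made polynomial in the input size and $\log(1/\epsilon)$ if and only if satisfiability can be decided in polynomial space and time single-exponential in the treewidth, which is conjectured to be impossible. The same equivalence holds for pathwidth, where the hard instances are two-state chains with binary actions. With $1/\epsilon$ in unary, approximating the maximum expected utility is LOGCFL-complete, and NL-complete on such chains. We also show, unconditionally, that merging all value variables into one increases the treewidth by exactly two in the worst case.

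## 1 INTRODUCTION

Limited memory influence diagrams describe decision problems in which an agent need not know what was observed or decided before [7]. Solving them is NP-hard even when they are singly connected and all variables are binary [10, 11]. Mauá, de Campos and Zaffalon [9] showed that approximation is easier. If the treewidth and the number of states per variable are bounded, a strategy within a factor $1+\epsilon$ of the optimum can be found in time polynomial in $1/\epsilon$ and in the input length $b$. They noted that their algorithm is unlikely to be practical and called for more efficient ones.

Their scheme passes sets of potentials along a tree decomposition, and its bound on the size of these sets is polynomial in $b/\epsilon$. Thus every further digit of accuracy multiplies the memory bound by a constant. The known hardness proofs do not suggest that this is necessary. The NP-hardness proof in [10], for instance, starts from the partition problem. There, rounding followed by the algorithm of Lokshtanov and Nederlof [8] gives a fully polynomial-time approximation scheme with memory polynomial in $b$ and $\log(1/\epsilon)$.

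A similar question is well known in exact inference. Given a tree decomposition of width $s$, a formula of length $n$ can be tested for satisfiability in time and space $2^{O(s)}n^{O(1)}$. Recursive methods use polynomial space but take time $2^{O(s\log n)}$ [2, 4]. Following a question of Alekhnovich and Razborov [1], Allender et al. [2] conjectured that the factor $\log n$ cannot be avoided in polynomial space. Pilipczuk and Wrochna [14] related the case of path decompositions to a conjecture on longest common subsequences. All of this concerns large width, and says nothing directly about models whose width is constant.

In this paper we show that the two questions are equivalent, with $\log(1/\epsilon)$ in the role of the width. A formula of width $s$ can be encoded in a binary diagram of treewidth two, to be solved with accuracy $2^{-O(s)}n^{-O(1)}$. If the formula comes with a path decomposition, the diagram is a two-state chain. Conversely, approximating a diagram with nonnegative rewards, bounded treewidth and bounded cardinality reduces to satisfiability at width $O(\log(b/\epsilon))$. This gives the equivalence (Theorem 8) and identifies the complexity class of the approximation problem (Theorem 7).

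The main difficulty is that a two-state chain carries only one number forward, the probability of being in a given state. We show how to test a clause on the digits of an integer encoded in that probability, using only costs quadratic in the integer, and then restore the integer exactly.

We also settle the other result of [9], which states that all value variables can be merged while increasing the treewidth by at most three. An increase of two always suffices, and for every positive treewidth some diagram requires it (Theorem 1).

## 2 INFLUENCE DIAGRAMS

We start with an example that will supply our hard instances. A device goes through $N$ stages. It is initially off, and once it switches on it stays on. At stage $v$ an operator who cannot see the device picks a setting $D_v\in\{0,1\}$, which determines the probability of switching on at that stage. Let $C_v\in\{0,1\}$ be the state after stage $v$. Each stage pays one reward that depends on $C_v$ and another that depends on $D_v$. Probabilities and rewards may vary between stages. We call this model an *absorbing chain*.

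```
   <>          <>                 <>
    ^           ^                  ^
  [D_1]       [D_2]              [D_N]
    v           v                  v
  (C_1) ----> (C_2) --> ... ---> (C_N)
    v           v                  v
   <>          <>                 <>
```
Figure 1: An absorbing chain. The symbols `<>` are value variables.

In an *absorbing tree* the stages form a rooted tree, and each stage continues from the state reached at its parent. These diagrams are singly connected, and their decisions have no parents.

In general, an influence diagram is a directed acyclic graph over finite-valued chance variables $\mathcal C$, finite-valued decision variables $\mathcal D$, and childless value variables $\mathcal V$. Each chance variable $C$ has a table $P(C\mid \mathtt{Pa}(C))$, and each value variable $V$ has a reward table $U_V(\mathtt{Pa}(V))$. Tables are listed explicitly and have rational entries. **Rewards are nonnegative throughout**, so that approximation ratios are meaningful.

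### 2.1 The Strategy Selection Problem

A *strategy* $\mathcal S$ gives each decision $D$ a policy $P(D\mid\mathtt{Pa}(D))$. It is *pure* if all policies are deterministic. The product of the policies and probability tables is a joint distribution, under which $\sum_V U_V$ has expectation $\mathrm E_{\mathcal S}$. The maximum of $\mathrm E_{\mathcal S}$ is denoted by $\mathrm{MEU}$. It is attained by a pure strategy, because $\mathrm E_{\mathcal S}$ is affine in each policy.

The *moral graph* has vertex set $\mathcal C\cup\mathcal D$. Two vertices are adjacent if one is a parent of the other, or if they have a common child, which may be a value variable. Tree decompositions and treewidth refer to this graph, as in [9]. We write $\mathcal X_i$ for the bag at node $i$ of a decomposition. An absorbing tree has a decomposition of width at most two, whose bags are the sets $\{C_v\}\cup\mathtt{Pa}(C_v)$. For a chain this decomposition is a path.

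Call two diagrams *equivalent* if they have the same decisions with the same parents, so that they have the same strategies, and each strategy has the same expected utility in both. The construction in part (a) below rearranges the averaging variables of [9, Theorem 1], which in turn use Cooper's conversion of rewards into probabilities [3].

**Theorem 1.** *Let $\omega\ge1$.*

*(a) Every diagram of treewidth $\omega$ has an equivalent diagram with a single value variable and treewidth at most $\omega+2$. All added chance variables are binary.*

*(b) There is a binary diagram of treewidth $\omega$ with three value variables such that every equivalent diagram with a single value variable has treewidth at least $\omega+2$, whatever its size and cardinalities.*

*Proof.* (a) Take a rooted decomposition of width $\omega$. After contracting edges, no bag contains a neighboring bag, so neighboring bags share at most $\omega$ variables. Assign each value variable to a bag containing its parents. The *items* of node $i$ are its children and the value variables assigned to it. Let $\overline U>0$ be an upper bound on all rewards.

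If $i$ has $k$ items, create binary chance variables $W_{i,0},\dots,W_{i,k}$, and write $W_i=W_{i,k}$. Each new variable $W$ accounts for a set $\mathcal V(W)$ of value variables, in the sense that

$$|\mathcal V(W)|\cdot\overline U\cdot P(W=1\mid\mathcal C,\mathcal D)=\sum_{V\in\mathcal V(W)}U_V. \tag{1}$$

The variable $W_{i,0}$ is constantly zero and accounts for the empty set. For $j\ge1$ let $q=|\mathcal V(W_{i,j-1})|$.

- If item $j$ is a value variable $V$, add $V$ to the set accounted for. Let $W_{i,j}=1$ with conditional probability $(qW_{i,j-1}+U_V/\overline U)/(q+1)$.
- If item $j$ is a child $c$, add $\mathcal V(W_c)$, and let $q'$ be its size. Let $W_{i,j}=1$ with conditional probability $(qW_{i,j-1}+q'W_c)/(q+q')$, read as zero if $q+q'=0$.

Both rules preserve (1), by linearity of expectation. Replacing all rewards by the single reward $|\mathcal V|\,\overline U\,W_{\rm root}$ therefore gives an equivalent diagram.

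To decompose it, replace node $i$ by a path whose bags are $\mathcal X_i\cup\{W_{i,0}\}$ and then $\mathcal X_i\cup\{W_{i,j-1},W_{i,j}\}$ for $j=1,\dots,k$. If item $j$ is a child $c$, connect the bag for item $j$ to the last bag of the path of $c$ through the new bag

$$(\mathcal X_i\cap\mathcal X_c)\cup\{W_c,W_{i,j-1},W_{i,j}\}.$$

Every edge of the new moral graph lies in a bag, and the bags containing any given variable are connected. No bag has more than $\omega+3$ variables.

(b) Take binary decisions $X_1,\dots,X_\omega,Y_1,Y_2,Y_3$. The parents of $X_i$ are $X_1,\dots,X_{i-1}$, and those of each $Y_j$ are $X_1,\dots,X_\omega$. The $j$th value variable has the sole parent $Y_j$ and pays $Y_j$. The treewidth is $\omega$.

Consider an equivalent diagram with a single value variable $V$. The policy of $Y_j$ affects the expected utility, so $Y_j$ is an ancestor of $V$. For each ancestor of $V$, fix one outgoing arc that leads to $V$ or to another ancestor of $V$. Following these arcs from $Y_j$ gives a directed path $\pi_j$ to $V$, and paths that meet stay together. Only its first vertex is a decision, because all ancestors of decisions are among the $X_i$.

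Fix a topological order. Let $Z$ be the earliest vertex that lies on two of the paths, say $\pi_1$ and $\pi_2$. Let $B_1$ and $B_2$ be the parts of these paths strictly before $Z$. They end in distinct parents of $Z$, so they are adjacent in the moral graph.

Let $Z'$ be the first vertex of $\pi_3$ on $\pi_1\cup\pi_2$. It either equals $Z$ or follows $Z$ on the common part. Let $B_3$ consist of the part of $\pi_3$ strictly before $Z'$, together with the part of $\pi_1$ from $Z$ up to but excluding $Z'$. If $Z'=Z$, then $B_3$ is a path ending in a third parent of $Z$. Otherwise its two pieces end in parents of $Z'$, so it is connected, and it contains $Z$. In both cases $B_3$ is adjacent to $B_1$ and $B_2$.

The sets $B_1,B_2,B_3$ are disjoint, and they avoid $V$ and all the $X_i$. Each $B_j$ contains $Y_j$, which is adjacent to every $X_i$. Contracting the three sets gives a clique on $\omega+3$ vertices, so the treewidth is at least $\omega+2$. $\square$

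We now turn to approximation. As in Algorithm 1 of [9], a diagram is given together with a tree decomposition, and $b$ denotes their total length in bits. We take $1/\epsilon$ to be an integer greater than one. An *approximation scheme* is a deterministic algorithm that, given also $\epsilon$, returns a pure strategy with $\mathrm{MEU}\le(1+\epsilon)\mathrm E_{\mathcal S}$. It is *fully polynomial-time* if it runs in time $(b/\epsilon)^{O(1)}$. It uses *polynomial space* if its memory is polynomial in $b$ and $\log(1/\epsilon)$. Hidden constants may depend on the bounds $\omega$ on the width and $\kappa$ on the cardinality.

An instance of Tree-SAT is a CNF formula with one to three literals per clause, together with a tree decomposition in which the variables of each clause share a bag. We write $n$ for the length of the instance and $s\ge1$ for the width. In Path-SAT the decomposition is a path.

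The class NL is nondeterministic logarithmic space, and LOGCFL is the class of languages logspace-reducible to a context-free language. The *LCS conjecture* [14, Conjecture 1] states that there is no computable $f$ for which the longest common subsequence problem on $k$ strings of total length $n$ can be solved in time $n^{f(k)}$ and space $f(k)n^{O(1)}$. We use the following known facts.

**Theorem 2** ([2, 13, 14]).

*(i) At width $O(\log n)$, Tree-SAT is LOGCFL-complete and Path-SAT is NL-complete under logspace reductions.*

*(ii) Tree-SAT can be solved in time $2^{O(s\log n)}$ and space $n^{O(1)}$.*

*(iii) Under the LCS conjecture, Path-SAT cannot be solved in time $2^{O(s)}n^{O(1)}$ and space $2^{O(s/\iota(s))}n^{O(1)}$, for any computable, nondecreasing and unbounded $\iota\ge1$.*

Part (ii) is in [2]. Parts (i) and (iii) in this form follow from Theorems 1 and 2 and Lemma 12 in the arXiv version of [14].

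## 3 ENCODING FORMULAS IN TWO-STATE DIAGRAMS

We first encode formulas in a deterministic problem, and then realize that problem as an absorbing tree.

A *counter tree* is a rooted tree in which each node $v$ has two integer increments $a_v(0),a_v(1)$ and an integer weight $\lambda_v$. All of these may be negative. A *run* $d$ picks a bit $d_v$ at every node. Write $w\preceq v$ if $w$ is $v$ or an ancestor of $v$. The *counter* at $v$ and the *toll* of the run are

$$z_v=\sum_{w\preceq v}a_w(d_w),\qquad T(d)=\sum_v\lambda_vz_v^2 .$$

We describe paths in a counter tree by two kinds of instruction. To *charge* $\lambda z^2$, we append a node with weight $\lambda$ and both increments zero. To *add* an integer affine function of fresh bits, we append nodes of weight zero, one for each bit and one for the constant term.

A bit acts at a single node and cannot be consulted again. In particular, we cannot test the counter by subtracting a guess, checking for zero, and adding the guess back, since nothing forces the second guess to equal the first. Gadget 1 avoids this by using a negative charge.

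---

**Gadget 1** Testing and Negating the Counter

**Require:** an integer $r\ge1$ and an integer affine function $f$ on $\{0,1\}^k$; let $M=2^{r+2}$

1. charge $(M+1)(M+2)\,z^2$
2. add $My$, where $y\in\{0,\dots,2^r-1\}$ is given by $r$ fresh bits
3. charge $-2z^2$
4. add $-(M+2)f(\xi)$, where $\xi$ consists of $k$ fresh bits
5. charge $M(M+1)\,z^2$

---

Let $\mathrm{Test}(f)$ be Gadget 1 followed by a second copy with the same weights and all increments negated.

**Lemma 3.** *Suppose that $\mathrm{Test}(f)$ is entered with the counter equal to an arbitrary integer $x$. Every choice of its bits gives it a nonnegative toll. Toll zero is possible if and only if $0\le x<2^r$ and $x=f(\xi)$ for some $\xi\in\{0,1\}^k$. Whenever the toll is zero, the counter ends at $x$.*

*Proof.* Consider the first copy, and put $u=x-y$ and $h=(M+2)(y-f(\xi))$. At the three charges the counter equals $x$, $x+My$ and $x-2y+h$. Comparing the coefficients of $x^2$, $xy$ and $y^2$ verifies the identity

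$$(M+1)(M+2)x^2-2(x+My)^2+M(M+1)(x-2y)^2=2M(M+2)u^2 .$$

Since $x-2y=u-y$, the toll of the first copy is

$$2M(M+2)u^2+M(M+1)\bigl(h^2+2h(u-y)\bigr)=2Mu^2+\frac{M(M+1)}2\Bigl[(2u+h)^2+h(h-4y)\Bigr].$$

If $h\neq0$, then $|h|\ge M+2>4y\ge0$, and so $h(h-4y)>0$. The toll is therefore nonnegative. It vanishes exactly when $h=u=0$, that is, when $x=y=f(\xi)$. In that case the counter ends at $x-2y=-x$.

The second copy, entered with $x'$, has the same toll as the first copy entered with $-x'$ under the same bits, and it has the opposite counter values. So its toll is also nonnegative. After a first copy of toll zero it can attain toll zero, and whenever it does, it takes the counter from $-x$ to $x$. $\square$

We can now use the counter as a memory. Representing clauses by digits and slack bits is standard in reductions to subset sum, and integers have been used to pass assignments through narrow integer programs [5]. Lemma 3 lets us do both with a single counter.

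**Lemma 4.** *From an instance of Tree-SAT one can construct in polynomial time a counter tree with $n^{O(1)}$ nodes whose increments and weights have absolute value $2^{O(s)}$. Every run has nonnegative toll, and some run has toll zero if and only if the formula is satisfiable. An instance of Path-SAT yields a path rooted at one end.*

*Proof.* Let $t=s+1$ and $r=2t$. For a clause $Q$ on bits $\xi_0,\dots,\xi_{r-1}$, the number $\mathrm{true}_Q(\xi)$ of true literals is an affine function of $\xi$. Define

$$f_Q(\xi_0,\dots,\xi_{r+1})=\sum_{j<r}2^j\xi_j+2^r\bigl(\mathrm{true}_Q(\xi)-1-\xi_r-\xi_{r+1}\bigr).$$

This value lies in $[0,2^r)$ exactly when the expression in parentheses vanishes. As $Q$ has at most three literals, $\xi_r$ and $\xi_{r+1}$ can make it vanish exactly when $Q$ is satisfied. Hence $\mathrm{Test}(f_Q)$ can be passed with toll zero if and only if the counter is an $r$-bit number whose digits satisfy $Q$. We call this *testing $Q$*.

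Divide the $r$ digits into a low bank and a high bank of $t$ digits each. Root the decomposition, at an end if it is a path. A bag *owns* the low bank if its depth is even, and the high bank otherwise. Its $j$th variable is represented by the $j$th digit of the bank it owns. Assign each clause to a bag containing its variables. For each bag, build a path that does the following.

1. Add an arbitrary $t$-bit number $\eta$ in the position of its own bank.
2. Test the clauses assigned to the bag. For each variable shared with the parent bag, test the two clauses stating that its two digits are equal.
3. Subtract an arbitrary $t$-bit number $\eta'$ in the position of the other bank.
4. For each digit of the other bank, test that the digit is zero.

Attach the paths of the children of the bag to the last node of this path. The bounds on the size and on the numbers are immediate. All nonzero weights lie inside tests. By Lemma 3, every run has nonnegative toll, and in a run of toll zero each test has toll zero and preserves the counter.

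Fix a run of toll zero. We claim that the path of each bag ends with $\eta$ in its own bank and zero in the other. Argue by induction from the root. On entry, the counter is an $r$-bit number that is zero in the bank owned by the bag, so step 1 causes no carry. Write the resulting counter as $x_0+2^tx_1$ with $0\le x_0,x_1<2^t$.

- If the other bank is the low one, step 4 forces $x_0-\eta'+2^tx_1$ to be divisible by $2^t$. Thus $\eta'=x_0$.
- If it is the high one, step 4 forces $0\le x_0+2^t(x_1-\eta')<2^t$. Thus $\eta'=x_1$.

This proves the claim. During step 2 the banks therefore hold the assignments chosen for the bag and for its parent. These assignments satisfy the assigned clauses and agree on shared variables. Since the bags containing a variable are connected, they combine into a satisfying assignment.

Conversely, given a satisfying assignment, let $\eta$ encode its restriction to the bag, and let $\eta'$ be the content of the other bank. Every test can then be passed with toll zero. $\square$

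It remains to express the toll as an expected utility. Products of probabilities encode sums of integers in the earlier hardness proofs as well [10, 11]. We use the second-order term of such a product at every stage.

**Lemma 5.** *Consider a counter tree with $N$ nodes whose increments and weights are bounded in absolute value by an integer $A\ge1$. Let $L=2AN$ and $\epsilon=1/(8L^9)$. One can construct in polynomial time an absorbing tree of the same shape, with numbers of $O(\log L)$ bits, and a rational $\theta>0$ such that every run $d$, regarded as a pure strategy, satisfies*

$$T(d)=0\ \Longrightarrow\ \mathrm E_d\ge\theta,\qquad\quad T(d)\ge1\ \Longrightarrow\ \mathrm E_d<\frac{\theta}{1+\epsilon}.$$

*Proof.* Put $\delta=L^{-4}$ and $e_v(j)=a_v(j)+A\in[0,2A]$. If the device is off before stage $v$ and $D_v=j$, let it switch on with probability $\delta e_v(j)$.

Fix a run and abbreviate $e_w(d_w)$ by $e_w$. Let $\beta_v=A\,|\{w:w\preceq v\}|$, which does not depend on the run and is at most $L/2$. Then $\sigma_v=\sum_{w\preceq v}e_w$ equals $z_v+\beta_v$ and is at most $L$. We have

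$$P(C_v=1)=1-\prod_{w\preceq v}(1-\delta e_w).$$

This is the probability of a union of independent events, so the Bonferroni inequalities give

$$P(C_v=1)=\delta\sigma_v-\frac{\delta^2}2\Bigl(\sigma_v^2-\sum_{w\preceq v}e_w^2\Bigr)+\rho_v,\qquad 0\le\rho_v\le\frac{(\delta L)^3}6 .$$

Substituting $\sigma_v^2=z_v^2+2\beta_v\sigma_v-\beta_v^2$ yields

$$P(C_v=1)=\frac{\delta^2}2(\beta_v^2-z_v^2)+\sum_{w\preceq v}\Bigl(\delta e_w-\delta^2\beta_ve_w+\frac{\delta^2}2e_w^2\Bigr)+\rho_v. \tag{2}$$

Each term of the sum depends on one decision, so a reward on that decision can cancel it. Define

$$c_w(j)=\sum_{v\succeq w}\lambda_v\Bigl(\delta e_w(j)-\delta^2\beta_ve_w(j)+\frac{\delta^2}2e_w(j)^2\Bigr).$$

Since $\sum_v|\lambda_v|\le L/2$, we have $|c_w(j)|\le(L/2)(2\delta L)<1$. Give stage $v$ the two rewards $A+\lambda_vC_v$ and $A-c_v(D_v)$. Both lie in $[0,2A]$. By (2),

$$\Bigl|\,\mathrm E_d-\tau+\frac{\delta^2}2T(d)\Bigr|\le\frac L2\cdot\frac{(\delta L)^3}6=\frac{\delta^2}{12},\qquad\text{where }\ \tau=L+\frac{\delta^2}2\sum_v\lambda_v\beta_v^2 .$$

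Set $\theta=\tau-\delta^2/12$. As $L\ge2$ and $|\theta-L|<1$, we have $0<\theta\le2L$. If $T(d)=0$, then $\mathrm E_d\ge\theta$. If $T(d)\ge1$, then

$$\mathrm E_d\le\theta-\frac{\delta^2}3<\theta-\frac{\delta^2}4\le\theta-\epsilon\theta\le\frac\theta{1+\epsilon}.\qquad\square$$

Dividing the rewards and $\theta$ by $2A$ places all rewards in $[0,1]$. Together, Lemmas 4 and 5 map a formula to a diagram and an accuracy with

$$b=n^{O(1)},\qquad 2^s\le 1/\epsilon\le 2^{O(s)}n^{O(1)}. \tag{3}$$

When $s=O(\log n)$, the constructions use only tree traversals and arithmetic on $O(\log n)$-bit numbers, so they run in logarithmic space.

## 4 THE MEMORY OF APPROXIMATION SCHEMES

For the converse reduction, we write a formula that guesses a strategy and checks its expected utility in floating-point arithmetic. The messages are the probability–utility pairs of [10], and the error analysis follows [9]. That Cook's tableau has small width for space-bounded machines goes back to Monien and Sudborough [12].

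**Lemma 6.** *Fix $\omega$ and $\kappa$. Consider an accuracy $\epsilon$ and a diagram of cardinality at most $\kappa$ with a decomposition of width at most $\omega$. Each pure strategy has an estimate $\widetilde{\mathrm E}_{\mathcal S}$, which is a floating-point number of $O(\log(b/\epsilon))$ bits, such that*

$$\widetilde{\mathrm E}_{\mathcal S}\le \mathrm E_{\mathcal S}\le(1+\epsilon)\widetilde{\mathrm E}_{\mathcal S}.$$

*Given a rational $\theta$, one can construct an instance of Tree-SAT of width $O(\log(b/\epsilon))$ whose satisfying assignments, restricted to designated variables, encode exactly the pure strategies with $\widetilde{\mathrm E}_{\mathcal S}\ge\theta$. A path decomposition yields an instance of Path-SAT. The construction takes polynomial time when $1/\epsilon$ is written in binary, and logarithmic space when it is written in unary.*

*Proof.* Root the decomposition and duplicate bags, so that every node has at most two children and every probability table, policy and reward table is assigned to a node of its own whose bag contains its scope. There are then $m=O(b)$ nodes. A path remains a path, which we root at one end.

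We compute with expressions $p+u\zeta$, where $\zeta^2=0$. Let $\Psi_i$ be the probability table or policy assigned to $i$. If a reward $U_V$ is assigned to $i$, let $\Psi_i=1+\zeta U_V$, and if nothing is assigned, let $\Psi_i=1$. Let $\mathcal Y_i$ be the intersection of $\mathcal X_i$ with the parent bag, taken to be empty at the root. Define

$$\mu_i(\mathcal Y_i)=\sum_{\mathcal X_i\setminus\mathcal Y_i}\Psi_i\prod_{j\in\mathtt{Ch}(i)}\mu_j(\mathcal Y_j). \tag{4}$$

By distributivity, the root message is $\sum_{\mathcal C,\mathcal D}\prod_i\Psi_i=1+\zeta\,\mathrm E_{\mathcal S}$.

Each coefficient of $\mu_i$ is a sum of at most $3\kappa^{\omega+1}$ nonnegative products. A product has one factor from $\Psi_i$ and one from each child message. Let $\nu=3+3\kappa^{\omega+1}$ and $k=\lceil\log_2(2\nu m/\epsilon)\rceil$. Our floating-point numbers are zero and the numbers $a2^e$ with integers $e$ and $2^k\le a<2^{k+1}$. Evaluate (4) while rounding down every table entry and the result of every addition and multiplication. Call the resulting messages $\widetilde\mu_i$, and let $\widetilde{\mathrm E}_{\mathcal S}$ be the coefficient of $\zeta$ at the root.

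One rounding loses a factor of at most $1+2^{-k}$, and each product passes through at most $\nu$ roundings at its node. If the subtree of $i$ has $m_i$ nodes, induction gives, coefficient by coefficient,

$$\widetilde\mu_i\le\mu_i\le(1+2^{-k})^{\nu m_i}\,\widetilde\mu_i .$$

The factor is at most $\exp(\epsilon/2)\le1+\epsilon$, which proves the first claim.

Nonzero input numbers lie between $2^{-b}$ and $2^b$. Every exact intermediate value is a sum of $2^{O(b)}$ products of at most $m$ input numbers. Hence all nonzero intermediate values, exact or rounded, lie between $2^{-O(b^2)}$ and $2^{O(b^2)}$. We may thus restrict the exponents to $|e|=O(b^2+k)$. A message has constantly many coefficients, so it fits in $\ell=O(\log(b/\epsilon))$ bits.

For each node $i$, introduce blocks $G_i$ and $H_i$ of $O(\ell)$ Boolean variables to hold $\widetilde\mu_i$ and the rounded table $\Psi_i$. Unless $i$ carries a policy, fix $H_i$ by unit clauses. We require that the blocks are well formed, that a policy block describes a pure policy, and that $G_i$ is the rounded result of (4) on $H_i$ and the blocks $G_j$ of the children. At the root we also require the coefficient of $\zeta$ to be at least the smallest representable number that is at least $\theta$, which is held in one more fixed block. If no such number exists, we output an unsatisfiable formula.

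Each requirement can be checked by one of finitely many fixed deterministic machines, in time $\ell^{O(1)}$ and space $O(\ell)$. For multiplication the schoolbook method suffices. For addition, the rounded sum is the larger summand if the exponents differ by at least $k+1$, and otherwise the mantissas can be aligned within $O(k)$ bits.

The tableau of such a computation is a 3-CNF formula with $\ell^{O(1)}$ rows of $O(\ell)$ variables, in which each clause involves at most two consecutive rows. It therefore has a path decomposition of width $O(\ell)$. Add the blocks read at node $i$ to all bags of the path for $i$, and join its first bag to the last bag of the path of each child. The block $G_j$ occurs exactly in the paths of $j$ and of its parent, which are adjacent. So we obtain a tree decomposition of width $O(\ell)$, and it is a path if the original one was. By induction from the leaves, the policies determine all blocks $G_i$, and the satisfying assignments are as claimed.

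The only part of the construction that is not routine is rounding the rational inputs. In polynomial time this is done by division. If $1/\epsilon$ is in unary, it is done in logarithmic space by trying all $2^{O(\ell)}$ floating-point numbers and comparing by cross-multiplication. $\square$

The two reductions determine the complexity of the problem at polynomial accuracy. In the *gap problem* we are given a diagram with a decomposition, a rational $\theta>0$, and $1/\epsilon$ in unary. We must distinguish $\mathrm{MEU}\ge\theta$ from $\mathrm{MEU}<\theta/(1+\epsilon)$. This promise problem is *complete* for a class if it is logspace-reducible to a language in the class, and every language in the class is logspace-reducible to it.

**Theorem 7.** *Fix $\omega\ge2$ and $\kappa\ge2$. The gap problem for width at most $\omega$ and cardinality at most $\kappa$ is LOGCFL-complete, and is so already for absorbing trees. With path decompositions it is NL-complete, and is so already for absorbing chains.*

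*For binary diagrams of treewidth at most four with a single value variable, LOGCFL-hardness persists when $1+\epsilon$ is replaced by $2^{b^{1-\gamma}}$, for any fixed $0<\gamma<1$.*

*Proof.* Hardness follows from Theorem 2(i) and Lemmas 4 and 5, since by (3) the number $1/\epsilon$ is polynomial in $n$ when $s=O(\log n)$. For membership, apply Lemma 6 with threshold $\theta/(1+\epsilon)$. The formula is satisfiable if $\mathrm{MEU}\ge\theta$, and unsatisfiable if $\mathrm{MEU}<\theta/(1+\epsilon)$. After padding it to length at least $b/\epsilon$, its width is logarithmic and Theorem 2(i) applies.

For the last claim, apply Theorem 1(a) to a hard absorbing tree. No contraction of bags is needed, and the remaining work is counting value variables in subtrees, so logarithmic space suffices. We obtain a binary diagram of treewidth at most four with a single reward $cW$, where $c>0$ and $W$ is binary. Take $K$ disjoint copies, and compute the conjunction of their variables $W$ by a chain of deterministic binary variables. Replace the rewards by a single one that pays the value of the conjunction.

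The treewidth is still at most four, and the new maximum expected utility is $(\mathrm{MEU}/c)^K$. The gap is now $(1+\epsilon)^K\ge2^{\epsilon K}$, while the new length is $b\le n^{O(1)}K\log K$. If $K$ is a sufficiently large fixed power of $n$, then $\epsilon K\ge b^{1-\gamma}$. The new threshold $(\theta/c)^K$ is computable in logarithmic space, as is any iterated product of integers [6]. $\square$

We come to the main result. Its case $g=1$ concerns fully polynomial-time schemes.

**Theorem 8.** *Fix $\omega\ge2$ and $\kappa\ge2$. Let $g\ge1$ be a nondecreasing function with $g(n^2)=O(g(n))$. The following are equivalent.*

*(a) Diagrams of cardinality at most $\kappa$, given with decompositions of width at most $\omega$, have a polynomial-space approximation scheme running in time $(b/\epsilon)^{O(g(b))}$.*

*(b) Absorbing trees have such a scheme.*

*(c) Tree-SAT can be solved in time $(2^sn)^{O(g(n))}$ and space $n^{O(1)}$.*

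*The same equivalence holds with path decompositions in (a), absorbing chains in (b), and Path-SAT in (c).*

*Proof.* Statement (b) is a special case of (a).

Assume (b). Given a formula, construct the diagram and the accuracy of Lemmas 4 and 5, run the scheme, and compute the toll of the returned strategy $d$. If the formula is satisfiable, then $\mathrm{MEU}\ge\theta$. So $\mathrm E_d\ge\theta/(1+\epsilon)$, and the toll, a nonnegative integer, must be zero. If the formula is unsatisfiable, no run has toll zero. By (3) we have $g(b)=O(g(n))$ and $\log(1/\epsilon)=O(n)$, which gives the bounds in (c).

Assume (c). If $\log_2(1/\epsilon)>b$, evaluate all $2^{O(b)}$ pure strategies exactly by (4), one at a time. This takes time $(b/\epsilon)^{O(1)}$ and polynomial space.

Otherwise, for floating-point thresholds, the formulas of Lemma 6 have length $b^{O(1)}$ and width $O(\log(b/\epsilon))$. Each can be decided in time $(b/\epsilon)^{O(g(b))}$ and space $b^{O(1)}$. Binary search finds the largest threshold whose formula is satisfiable. Fixing the policy bits one at a time by unit clauses, which does not increase the width, then yields a strategy $\mathcal S$ with the largest estimate. We make polynomially many calls and reuse their space. For an optimal pure strategy $\mathcal S^*$,

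$$\mathrm E_{\mathcal S}\ge\widetilde{\mathrm E}_{\mathcal S}\ge\widetilde{\mathrm E}_{\mathcal S^*}\ge\frac{\mathrm{MEU}}{1+\epsilon}.$$

All constructions preserve paths, which proves the last assertion. $\square$

**Corollary 9.** *Diagrams of bounded treewidth and bounded cardinality have a polynomial-space approximation scheme running in time $(b/\epsilon)^{O(\log b)}$.*

*Under the LCS conjecture, even absorbing chains have no fully polynomial-time approximation scheme that uses polynomial space. Nor do they have one that uses space $b^{O(1)}(1/\epsilon)^{1/\iota(1/\epsilon)}$, for any computable, nondecreasing and unbounded $\iota\ge1$.*

*Proof.* The first claim follows from Theorem 2(ii) and Theorem 8 with $g(n)=1+\log_2n$. Now suppose that a fully polynomial-time scheme for chains meets the last space bound. By (3), the proof that (b) implies (c) solves Path-SAT in time $2^{O(s)}n^{O(1)}$ and space $2^{O(s/\iota(2^s))}n^{O(1)}$. This contradicts Theorem 2(iii). A polynomial-space scheme would give space $n^{O(1)}$, and hence the same contradiction. $\square$

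### 4.1 CONCLUSION

Bounding the treewidth and the cardinalities makes influence diagrams with nonnegative rewards approximable in fully polynomial time, but the accuracy then acts as a width. Making the scheme of [9] run in polynomial space is equivalent to removing the logarithmic factor from polynomial-space algorithms for satisfiability on tree decompositions. For path decompositions, two-state chains already contain the whole difficulty.

Our chains need more than one value variable, since singly connected binary diagrams with a single value variable can be solved exactly in polynomial time [11]. By Theorem 1(a), the memory lower bound also holds for binary diagrams with a single value variable and treewidth at most four.

The memory lower bound is conditional, and an unconditional one would separate P from NP. Our reductions preserve exponents only up to constant factors, and they do not cover diagrams of treewidth one.
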